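# A short proof of the memory frontier for complex synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with many internal states can retain a memory far longer than a binary switch, but its advantage is limited. Lahiri and Ganguli showed that the area under the memory curve of any such synapse is at most that of a linear chain with the same equilibrium distribution, and hence grows at most linearly with the number of states. We prove this theorem, with its sharp constant and its equality case, by averaging one elementary inequality over a single plasticity event. The proof needs no optimization over models, first passage time theory or spanning trees. We then recover their envelope for the memory curve. Its original derivation tacitly assumes a positive mixture of exponentials, and we show that the envelope is false for general models. We prove it under that assumption, and also for every model obeying detailed balance.

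## 1 Introduction

Synapses with only a few distinguishable strengths forget quickly, because new memories overwrite old ones. Hidden internal states can slow this process, as in the cascade model [1]. How much can they help?

Lahiri and Ganguli [2] answered this question for $N$ synapses, each with $M$ states, subject to plasticity events at rate $r$. Their main theorem is that no model has more area under its memory curve than a linear chain with the same equilibrium distribution, so that the area is at most $\sqrt N(M-1)/r$. Combining this with a bound on the initial signal, they obtained an envelope for the whole curve. Their proof develops the fundamental matrix, first passage times and Kemeny's constant. It then applies Kuhn–Tucker conditions to three families of perturbations, and treats degenerate maxima informally.

The shortest other routes we know begin by identifying the area with a derivative of the equilibrium distribution. One can then count edges in the Markov chain tree theorem, as in the sensitivity bounds of Owen and Horowitz [3] (see also [4]). Alternatively, one can pass to a limit in the finite memory bound of Hellman and Cover [5], who sort states by likelihood ratio and balance the flux across each cut. As they stand, these arguments supply the constant $M-1$, but not the comparison with a linear chain of the same equilibrium distribution.

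Here we obtain both directly, without varying the model or computing its equilibrium. The only property of equilibrium we use is that the state has the same distribution before and after an event. The argument consists of equations (5)–(9) below. Its potential function adapts the sum of pairwise distances used by Braverman, Rao, Raz and Yehudayoff [6] for regular branching programs, and can be seen as a discrete form of Tanaka's formula. The order on the states, and the extremal models, are those of [2].

One claim of [2] cannot be proved as stated, since the pointwise envelope and the lifetime bound read from it fail for some models. We give valid forms in §4 and counterexamples in the supplementary material. The discussion collects the results.

## 2 Framework: the memory curve from a single event

In this section we recall the models of [2] and express their memory curves as averages over one plasticity event.

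A model has $M\ge2$ states with weights $w_i=\pm1$. Potentiating and depressing events make up fractions $f^{\rm pot}$ and $f^{\rm dep}=1-f^{\rm pot}$ of all events, and act by stochastic matrices $\mathbf M^{\rm pot}$ and $\mathbf M^{\rm dep}$. The forgetting process has generator $r\mathbf W$, where

$$\mathbf W=f^{\rm pot}\mathbf M^{\rm pot}+f^{\rm dep}\mathbf M^{\rm dep}-\mathbf I .$$

As in [2], this process is assumed irreducible. Its equilibrium distribution $\mathbf p$ is then positive, and $\mathbf p\mathbf W=0$. The memory curve, or signal-to-noise ratio, and its area are

$$\mathrm{SNR}(t)=\sqrt N\,(2f^{\rm pot}f^{\rm dep})\,\mathbf p\,(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})\,e^{rt\mathbf W}w,\qquad A=\int_0^\infty \mathrm{SNR}(t)\,dt. \tag{1}$$

We take $0<f^{\rm pot}<1$, as the curve vanishes otherwise.

Draw a state $X$ from $\mathbf p$. Independently draw an event, with $\xi=+1$ for potentiation and $\xi=-1$ for depression, and let $Y$ be the resulting state. Then $Y$ also has distribution $\mathbf p$. For any vector $u$,

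$$\mathbb E[u_X-u_Y\mid X]=(-\mathbf Wu)_X. \tag{2}$$

Define

$$B(u)=\mathbb E[\xi\,(u_Y-u_X)]=\mathbf p\left[f^{\rm pot}(\mathbf M^{\rm pot}-\mathbf I)-f^{\rm dep}(\mathbf M^{\rm dep}-\mathbf I)\right]u .$$

The matrix in brackets equals $2f^{\rm pot}f^{\rm dep}(\mathbf M^{\rm pot}-\mathbf M^{\rm dep})+(f^{\rm pot}-f^{\rm dep})\mathbf W$, and $B$ vanishes on constant vectors. Writing $\bar w=\mathbb E\,w_X$, we therefore have

$$\mathrm{SNR}(t)=\sqrt N\,B(v(t)),\qquad v(t)=e^{rt\mathbf W}(w-\bar w). \tag{3}$$

By irreducibility, $v(t)$ decays exponentially to zero.

## 3 Upper bounds on memory

### 3.1 The initial SNR

Since $\xi$ is independent of $X$, and $X$ and $Y$ have the same distribution, $B(u)=\mathrm{Cov}(\xi,u_Y)$. Hence

$$\mathrm{SNR}(0)\le\sqrt N\;\mathbb E|\xi-\mathbb E\xi|=4f^{\rm pot}f^{\rm dep}\sqrt N\le\sqrt N. \tag{4}$$

The value $\sqrt N$ is reached exactly when $f^{\rm pot}=\frac12$ and $w_Y=\xi$ always. In that case the weight behaves as a deterministic binary switch.

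### 3.2 An inequality for ordered states

Take any vector $u$, and number the states so that $u_1\le\dots\le u_M$. Define gaps and a potential by

$$d_k=u_{k+1}-u_k\ge0,\qquad G_i=\sum_{k<i}(2k+1)\,d_k .$$

A jump from $i$ to $j$ crosses the gaps with $\min(i,j)\le k<\max(i,j)$. Collecting the coefficient of each gives

$$G_j-G_i+2i\,(u_i-u_j)=\sum_{k\text{ crossed}}|2k+1-2i|\;d_k\;\ge\;|u_j-u_i|, \tag{5}$$

because the coefficients, in order of crossing, are $1,3,5,\dots$

Now put $(i,j)=(X,Y)$ and average. The potential cancels, since $\mathbb E\,G_Y=\mathbb E\,G_X$. By (2), what remains is

$$B(u)\;\le\;\mathbb E|u_Y-u_X|\;\le\;2\,\mathbb E\big[X\,(-\mathbf Wu)_X\big]. \tag{6}$$

As $(\mathbf Wu)_X$ has mean zero, we may replace $2X$ by $2X-M-1$, whose magnitude is at most $M-1$. This gives a form that does not depend on the numbering:

$$|B(u)|\le(M-1)\,\mathbb E|(\mathbf Wu)_X| . \tag{7}$$

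### 3.3 The area

Let $h=r\int_0^\infty v(t)\,dt$. Integrating (3) and the equation $\dot v=r\mathbf Wv$, we find

$$A=\frac{\sqrt N}{r}B(h),\qquad -\mathbf Wh=w-\bar w. \tag{8}$$

Number the states by increasing $h$, breaking ties arbitrarily. Then (6) gives

$$\boxed{\;A\;\le\;\frac{2\sqrt N}{r}\,\mathrm{Cov}(X,w_X)\;\le\;\frac{2\sqrt N}{r}\,\mathbb E|X-\mathbb EX|\;\le\;\frac{\sqrt N\,(M-1)}{r}.\;} \tag{9}$$

The second step uses $|w_X|=1$. The third uses the fact that a variable in $[1,M]$ has standard deviation at most $(M-1)/2$. The last two bounds are equations (15) and (16) of [2].

**Linear chains attain the bound.** In a linear chain, potentiation can only move one step up and depression one step down, so $Y-X\in\{0,\xi\}$. The equilibrium flux across each link balances, so $(X,Y)$ and $(Y,X)$ have the same distribution. Thus, with states numbered along the chain,

$$B(h)=\mathbb E[(Y-X)(h_Y-h_X)]=2\,\mathbb E[X(h_X-h_Y)]=2\,\mathrm{Cov}(X,w_X).$$

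Every positive $\mathbf p$ is the equilibrium of such a chain: take $\mathbf M^{\rm pot}_{k,k+1}=f^{\rm dep}p_{k+1}$ and $\mathbf M^{\rm dep}_{k+1,k}=f^{\rm pot}p_k$. The first inequality of (9) therefore says that *the area of any model is at most that of a linear chain with the same equilibrium distribution and the same weights.*

Choosing $w_k$ to have the sign of $k-\mathbb EX$ makes the second inequality an equality. Letting $\mathbf p\to(\frac12,0,\dots,0,\frac12)$ then saturates the third. This proves the area theorem.

**Only linear chains attain it.** Suppose the first two inequalities in (9) are equalities. The second forces $w$ to be nondecreasing, with $w_1=-1$ and $w_M=1$. The first forces equality in (5) for every possible jump, so any gap crossed after the first one must vanish.

If some $d_k=0$, then state $k$ cannot jump to a larger value of $h$. By (2) and (8), $w_k\ge\bar w$, so $w_k=1$. Likewise state $k+1$ cannot jump to a smaller value, so $w_{k+1}=-1$. This contradicts the monotonicity of $w$. All gaps are therefore positive, and all jumps are between neighbors. Equality in the first step of (6) makes $\xi$ the direction of each jump, so the model is a linear chain.

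Our numbering agrees with the first passage time order of [2] (see §S1), although the proof does not use this.

## 4 The envelope of the memory curve

We now turn to finite times. With $s=rt/(M-1)$, the envelope of [2] is

$$\mathrm{SNR}(t)\le\sqrt N\,F(s),\qquad F(s)=\begin{cases}e^{-s},&s\le1,\\ 1/(es),&s\ge1.\end{cases} \tag{10}$$

Since $F(s)\le1/(es)$ for all $s>0$, it implies their lifetime bound: for $\epsilon>0$,

$$\mathrm{SNR}(t)\ge\epsilon\quad\Longrightarrow\quad t\le\frac{\sqrt N\,(M-1)}{\epsilon\,e\,r}. \tag{11}$$

In [2], (10) is found by maximizing a sum of exponentials subject to the bounds on initial SNR and area. That step needs nonnegative coefficients. Otherwise one could add any multiple of $e^{-s}-4e^{-2s}+3e^{-3s}$, which has zero initial value and zero area. In fact, §S4 shows that (10) fails for general models, even if its right side is multiplied by any constant.

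We prove (10) for two classes of models. In both we set $\theta=\min(s,1)$ and use

$$(1-\theta+\theta x)\,e^{-sx}\le F(s)\qquad(x\ge0). \tag{12}$$

This is the inequality $1+y\le e^y$, with $y=s(x-1)$ when $s\le1$ and $y=sx-1$ when $s\ge1$.

**Positive mixtures.** This is the class covered by the argument of [2]. Suppose that $\mathrm{SNR}(t)=\sqrt N\sum_a\mathcal I_ae^{-sx_a}$ with $\mathcal I_a\ge0$ and $x_a>0$. By (4) and (9), $\sum_a\mathcal I_a\le1$ and $\sum_a\mathcal I_a/x_a\le1$. By (12) and the convexity of $1/x$,

$$e^{-sx_a}\le F(s)\,(1-\theta+\theta/x_a).$$

Multiplying by $\mathcal I_a$ and summing proves (10).

**Detailed balance.** Inequality (7) also reaches models whose coefficients $\mathcal I_a$ have both signs. Put $\mathbf H=-(M-1)\mathbf W$ and use the inner product $\langle u,u'\rangle=\mathbb E[u_Xu'_X]$. In any model, a vector $u$ of mean zero satisfies

$$B(u)^2\le\|u\|^2,\qquad B(u)^2\le\|\mathbf Hu\|^2,\qquad B(u)^2\le\langle u,\mathbf Hu\rangle .$$

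The first follows from $B(u)=\mathrm{Cov}(\xi,u_Y)$, and the second from (7). For $M\ge3$ the third follows from

$$B(u)^2\le\mathbb E(u_Y-u_X)^2=2\langle u,-\mathbf Wu\rangle. \tag{13}$$

For $M=2$, $\mathbf Hu$ is a positive multiple of $u$, so the third is the geometric mean of the other two. Adding the three with weights $(1-\theta)^2$, $\theta^2$ and $2\theta(1-\theta)$ gives

$$|B(u)|\le\|(1-\theta)u+\theta\,\mathbf Hu\|\qquad\text{for every }\theta\in[0,1]. \tag{14}$$

Now assume detailed balance, $p_i\mathbf W_{ij}=p_j\mathbf W_{ji}$, which holds for example in every linear chain. Then $\mathbf H$ is self-adjoint with nonnegative eigenvalues. Apply (14) to $v(t)=e^{-s\mathbf H}v(0)$, and apply (12) to each eigenvalue. Since $\|v(0)\|\le1$, this proves (10).

**Arbitrary models.** With no assumption, an envelope still holds for the running average of the curve. Apply (14) to $u=(\mathbf I-r\tau\mathbf W)^{-1}v(0)$ with $\theta=r\tau/(r\tau+M-1)$. The right side is $(1-\theta)\|v(0)\|$, so

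$$\frac1\tau\int_0^\infty e^{-t/\tau}\,\mathrm{SNR}(t)\,dt\le\frac{\sqrt N\,(M-1)}{r\tau+M-1}. \tag{15}$$

We recall this form of the envelope from later presentations by Lahiri and Ganguli, and claim no priority for its statement.

The scaling of the lifetime also survives, if a memory is counted as lost when it first falls below threshold. Take $u=r\int_0^Tv(t)\,dt$ in (7). The entries of $-\mathbf Wu=w-e^{rT\mathbf W}w$ have magnitude at most 2, so $\int_0^T\mathrm{SNR}(t)\,dt\le2\sqrt N(M-1)/r$. Hence, in every model,

$$\mathrm{SNR}\ge\epsilon\ \text{ throughout }[0,T]\quad\Longrightarrow\quad T\le\frac{2\sqrt N\,(M-1)}{\epsilon\,r}. \tag{16}$$

## 5 Discussion

By examining one plasticity event at equilibrium, we have shown that (a) the initial SNR is at most $\sqrt N$, with equality only for models that act as a binary switch; (b) the area of any model is at most that of a linear chain with the same equilibrium distribution, and only linear chains attain the bound $2\sqrt N\,\mathbb E|X-\mathbb EX|/r$; (c) the area has the sharp bound $\sqrt N(M-1)/r$, and the time at which a memory first falls below a fixed threshold is $\mathcal O(\sqrt NM/r)$; (d) the envelope (10) holds for positive mixtures and under detailed balance, and is approached at late times (§S3); and (e) its running-average form (15) holds for all models, while its pointwise form does not.

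The coefficients $1,3,5,\dots$ in (5) explain why linear chains are optimal. A jump earns signal at most in proportion to the gaps it crosses, but it is charged triple for the second gap and more for each later one. Only steps between neighbors, in the direction of the event, waste nothing.

We have not determined the true pointwise envelope over all models. The examples of §S4 suggest that it depends on how well a synapse can use its internal states as a clock.

---

# Supplementary material

None of the upper bounds above depends on this material. It identifies our order on the states with that of [2], and shows when the envelope is approached or exceeded.

## S1 Relation to first passage times

Let $T_{ij}$ be the mean first passage time from $i$ to $j$, with $T_{jj}=0$. In [2] the states are ordered by decreasing $\eta_i^+=\sum_{j:\,w_j=1}T_{ij}p_j$.

Conditioning on the first jump gives $r(\mathbf WT)_{ij}=-1$ for $i\ne j$. The identity $\mathbf p\mathbf W=0$ then fixes the diagonal, so $r(\mathbf WT)_{ij}\,p_j=\delta_{ij}-p_j$. Summing over the states $j$ with $w_j=1$ gives $2r\mathbf W\eta^+=w-\bar w$. By (8) and irreducibility, $h+2r\eta^+$ is constant, and the two orders coincide.

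## S2 Removing fast states

The examples below have $f^{\rm pot}=f^{\rm dep}=\frac12$ and $r=2\lambda$, with $\lambda$ large. This choice of $r$ only sets the unit of time. Transition probabilities out of *slow* states are proportional to $1/\lambda$, while those out of *fast* states are fixed.

We can construct the forgetting processes for all $\lambda$ from a single sequence of jumps and holding times, dividing the holding times in fast states by $\lambda$. Deleting those times altogether gives a *reduced process* on the slow states.

Fix $t>0$. Almost surely, finitely many jumps occur before reduced time $t+1$, and none occurs at $t$. So if $t_\lambda\to t$ as $\lambda\to\infty$, the state at time $t_\lambda$ eventually equals the reduced state at time $t$. Expected weights therefore converge to those of the reduced process. So do equilibrium probabilities, since they are proportional to visit frequency times mean holding time.

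Because $\mathbb E[u_Y-u_X]=0$, we may also compute $B$ from either kind of event alone:

$$B(u)=2\,\mathbb E[\mathbf 1_{\xi=1}(u_Y-u_X)]=2\,\mathbb E[\mathbf 1_{\xi=-1}(u_X-u_Y)]. \tag{17}$$

## S3 Approaching the envelope

Following [2], take a linear chain with $w_1=-1$ and $w_M=1$. Let every step have probability 1, except that steps out of the two end states have probability $\rho/\lambda$.

The upward flux across every link is $\rho p_1$, and $p_1\to\frac12$. By the gambler's ruin formula, the reduced process switches ends at rate $\rho/(M-1)$. So (17) gives

$$rB(v(t))=2\rho p_1\,\big(v_M(t)-v_1(t)\big)\;\longrightarrow\;2\rho\,e^{-2\rho t/(M-1)} .$$

For $\rho=(M-1)/(2t)$ the limit is $(M-1)/(et)$. Thus linear chains attain (10) asymptotically as $rt\to\infty$ at fixed $M$.

This regime begins later than the time $\mathcal O(M/r)$ suggested in [2]. Under detailed balance, (13) gives $B(v(t))^2\le\max_{q\ge0}2qe^{-2qrt}=1/(ert)$. A linear chain can therefore come within a constant factor of the late-time envelope only when $rt$ is at least of order $M^2$.

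## S4 Exceeding the envelope

Arrange $M=n+2m+1$ states in a ring: a rest state $0$, then counter states $1,\dots,n$, then $2m$ clock states. Fix $D>0$.

- Potentiation advances one step around the ring. It does so with probability $2^n/\lambda$ from the rest state, $1$ from a counter state, and $m/(D\lambda)$ from a clock state.
- Depression sends every counter state to $0$ and leaves the other states unchanged.

Only the counter states are fast. From counter state $k$, the process reaches $n+1$ before $0$ with probability $2^{-(n+1-k)}$. The reduced process therefore leaves $0$ at rate 1, and then passes through the clock in mean time $2D$. It does not depend on $n$. Let $\Delta(t)$ be its expected weight at time $t$ when started at the first clock state, minus that when started at $0$.

Let $J=\lambda p_n$ be the flux around the ring, so that $J\to1/(1+2D)$. Balance at the counter states gives $\lambda p_k=2^{n-k}J$. By §S2, $v_k(t)-v_0(t)\to2^{-(n+1-k)}\Delta(t)$. The second form of (17) now gives

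$$rB(v(t))=J\sum_{k=1}^n2^{n+1-k}\big(v_k(t)-v_0(t)\big)\;\longrightarrow\;\frac{n\,\Delta(t)}{1+2D}. \tag{18}$$

Consequently

$$\lim_{n\to\infty}\lim_{\lambda\to\infty}\frac{rt\;\mathrm{SNR}(t)}{\sqrt N\,(M-1)}=\frac{t\,\Delta(t)}{1+2D}. \tag{19}$$

If (10) held for all models, this could never exceed $1/e$.

**No constant repairs the envelope.** Give weight $+1$ to the last $m$ clock states and $-1$ to all others. As $m\to\infty$, the time taken by each half of the clock tends to $D$ in probability.

Let $\Gamma_i$ be the total duration of the first $i$ visits to the rest state, a sum of $i$ independent unit exponentials. Started at the first clock state, the limiting process has weight $+1$ during the intervals

$$\big[(2i+1)D+\Gamma_i,\;(2i+2)D+\Gamma_i\big),\qquad i=0,1,2,\dots$$

Started at $0$, the same holds with $\Gamma_{i+1}$ in place of $\Gamma_i$.

Fix an integer $j\ge1$, let $D>j$, and put $t=(2j+1)D+j$. Almost surely $t$ is not an endpoint of any of these intervals. The event $\Gamma_{j+1}<D$ has probability tending to 1 as $D\to\infty$. On this event, the weight at time $t$ is $+1$ exactly when $\Gamma_j\le j$ for the first start, and exactly when $\Gamma_{j+1}\le j$ for the second. Letting $m\to\infty$ and then $D\to\infty$,

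$$\Delta(t)\to2\big[\Pr(\Gamma_j\le j)-\Pr(\Gamma_{j+1}\le j)\big]=\frac{2e^{-j}j^j}{j!},\qquad \frac{t\,\Delta(t)}{1+2D}\to(2j+1)\,\frac{e^{-j}j^j}{j!}.$$

This is already $3/e$ for $j=1$, and by Stirling's formula it grows like $\sqrt{2j/\pi}$. Choosing $j,D,m,n,\lambda$ sufficiently large, in that order, gives finite irreducible models that violate (10) and (11) by any prescribed factor.

**The constant 2 in (16) cannot be replaced by $1/e$.** Now give weight $-1$ to the rest state alone, and take $D=\frac13$ and $T=\frac35$. For all $t\le T$,

$$\Delta(t)\ge2e^{-T}-2\Pr(\text{a passage through the clock takes at most }T).$$

The last probability vanishes as $m\to\infty$, since $2D>T$.

The limit (18) holds along any sequence $t_\lambda\to t\in(0,T]$. If instead $t_\lambda\to0$, a process started at $0$ is still there with probability $1-o(1)$, while one started at $k$ has avoided $0$ with probability at least $2^{-(n+1-k)}-o(1)$. Each summand in (18) is then at least $2-o(1)$. By compactness, the resulting lower bound is uniform on $[0,T]$. So for $m,n,\lambda$ sufficiently large, in that order,

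$$\frac{rT\,\min_{t\le T}\mathrm{SNR}(t)}{\sqrt N\,(M-1)}\ge\frac{18}{25}\,e^{-3/5}-o(1)>0.39>\frac1e .$$

Thus the constant in (11) fails for general models even when the lifetime is defined by the first fall below threshold.
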